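# A Short Proof of Small Step-Size Stability for Partial Update LMS Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Godavarti and Hero showed that the Stochastic Partial Update LMS algorithm (SPU-LMS) is exponentially stable in $L_p$, for small step sizes, if and only if its input is persistently exciting in the mean. The input may be unbounded and nonstationary. It is the sum of a bounded deterministic signal and a summable linear filtering of a $\phi$-mixing sequence that has an exponential moment bound. Their proof defers to a long analysis of ordinary LMS. This paper gives a short and complete proof. Time is cut into blocks, typical blocks are shown to contract, and the remaining blocks are controlled by two sums over subsets. The argument also covers the Sequential algorithm (S-LMS) when the input correlation matrix is constant. A separate lemma, of a classical type, recovers their theorems on mean convergence for stationary signals under the independence assumption and on convergence for bounded, persistently exciting deterministic signals without noise.**

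***Index Terms*—Exponential stability, mixing signals, partial update LMS algorithms, persistence of excitation, random matrix products.**

## I. Introduction

An LMS filter with many taps can be made cheaper by adapting only one group of coefficients per iteration. S-LMS visits the groups in a fixed cyclic order [2]. Godavarti and Hero [1] showed that this order can cause divergence for nonstationary inputs, and proposed SPU-LMS, which draws the group at random. Their main guarantee [1, Th. 5] is that, for a broad class of mixing inputs and small step sizes, SPU-LMS is stable under exactly the excitation condition that LMS needs. A companion result [1, Th. 6] treats S-LMS with stationary inputs.

Both theorems are proved in [1] by indicating changes to a seven-page argument of Guo, Ljung, and Wang [3, pp. 763–769], which is the closest earlier work. That argument builds on an averaging theorem of Guo and Ljung [4], whose use requires exponential moment estimates for centered block sums.[^1] Other stability proofs concern different models. Priouret and Veretennikov [5] and Durmus *et al.* [6] assume a Markov input with a drift condition, and Jin, Zheng, and Guo [7] study a normalized update under a conditional excitation condition. We know of no earlier short proof for the signal class of [1] and [3].

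Here no exponential moment of a centered sum is estimated. We only ask whether the average over a block is close to its mean, so that Chebyshev's inequality and the definition of mixing are enough. The only result imported from the theory of dependent variables is Ibragimov's covariance inequality.

Several ingredients are borrowed. Block decomposition and first-order expansion are standard in this subject [3], [4], [6]. So are finite-memory approximation and the use of alternate blocks for mixing sequences. Summing over possible sets of bad blocks is in the spirit of Peierls [8]. Our contribution is the way these are combined.

The paper provides the following.

- A short proof of [1, Th. 5] and [1, Th. 6], for the signals described by A1–A3 below, with no assumption on the mixing rate.
- A direct proof that excitation is necessary, valid for both schedules.
- A single derivation of [1, Ths. 2–4], which concern stationary signals under the independence assumption and noiseless deterministic signals. The method for this part is classical [9]–[11], and we claim no novelty for it.

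Section II describes S-LMS and treats its convergence in the mean. Section III describes SPU-LMS and treats deterministic signals (III-A) and mixing signals (III-B). Section IV contains a comparison with earlier proofs and two examples, and Section V concludes. The main theorem is proved in Appendices I and II.

[^1]: This description of the internal structure of [3] and [4] is from memory. No proof below depends on it.

## II. Sequential PU-LMS Algorithm

Let $X_k\in\mathbb C^N$ be the input and $d_k=W_{\rm opt}^HX_k+\nu_k$ the desired response, where $\nu_k$ is noise. Split $\{1,\dots,N\}$ into $P$ groups, and let $\mathcal I_i$ be the diagonal projection onto the $i$th group, so that $\sum_i\mathcal I_i=I$. A partial update algorithm has the form

$$W_{k+1}=W_k+\mu\,(d_k-W_k^HX_k)^*D_kX_k,$$

where the mask $D_k$ is one of the $\mathcal I_i$. S-LMS takes $D_k=\mathcal I_{(k\bmod P)+1}$. The error $V_k=W_k-W_{\rm opt}$ obeys

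$$V_{k+1}=(I-\mu F_k)V_k+\mu\nu_k^*D_kX_k,\qquad F_k=D_kX_kX_k^H. \tag{1}$$

Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{Re}A=(A+A^H)/2$ and $x^+=\max(x,0)$, and $\rho$ denotes the spectral radius.

### A. Analysis: Stationary Signals Under the Independence Assumption

Suppose that $E[X_kX_k^H]=R$, that $E[\nu_k^*X_k]=0$, and that $V_k$ is independent of $X_k$. Then $E[V_{k+1}]=(I-\mu D_kR)E[V_k]$. This is cyclic block coordinate descent on a quadratic, so its convergence belongs to the theory of Ostrowski [9]. The next lemma is the usual estimate for such methods [10], [11], written to allow random masks.

*Lemma 1:* Let $C_1,\dots,C_n$ be deterministic matrices with $\|C_i\|^2\le B$ and $\sum_iC_i^HC_i\ge\sigma I$, where $\sigma>0$. Let $D_1,\dots,D_n$ be independent random orthogonal projections with $E[D_i]=\kappa I$, where $\kappa>0$. Fix $v_0$ and put $v_i=(I-\mu D_iC_i^HC_i)v_{i-1}$. If $0<\mu<2/B$, then

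$$E\|v_n\|^2\le\left(1-\frac{\kappa\sigma\mu(2-\mu B)}{(2n-1)^2}\right)\|v_0\|^2 .$$

*Proof:* Put $g_i=\|C_iv_{i-1}\|$. Expanding the square and averaging over $D_i$ gives

$$E\|v_i\|^2\le E\|v_{i-1}\|^2-\kappa\mu(2-\mu B)E[g_i^2].$$

Since $\|v_j-v_{j-1}\|\le\mu\sqrt B\,g_j$ and $\mu B<2$, we also have $\|C_iv_0\|\le g_i+2\sum_{j<i}g_j$. As a vector indexed by $i$, the right side is $g$ plus twice the sum of $n-1$ shifts of $g$. Hence

$$\sigma\|v_0\|^2\le\sum_i\|C_iv_0\|^2\le(2n-1)^2\sum_ig_i^2 .$$

Sum the first display over $i$ and substitute the second. ■

*Theorem 1 ([1, Ths. 2 and 3]):* Let $R$ be positive definite and $B=\max_i\lambda_{\max}(\mathcal I_iR\mathcal I_i)$. For $0<\mu<2/B$,

$$\rho\Big(\prod_{i=1}^P(I-\mu\mathcal I_iR)\Big)\le1-\frac{\mu(1-\mu B/2)\lambda_{\min}(R)}{(2P-1)^2}<1 .$$

Since $B\le\lambda_{\max}(R)$, under the assumptions of this subsection S-LMS converges in the mean whenever LMS does.

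*Proof:* Conjugation by $R^{1/2}$ turns the $i$th factor into $I-\mu C_i^HC_i$, where $C_i=\mathcal I_iR^{1/2}$. Here $\|C_i\|^2\le B$ and $\sum_iC_i^HC_i=R$. Apply Lemma 1 with $D_i=I$, and use $\sqrt{1-x}\le1-x/2$. ■

*Remark 1:* The proof needs only $\sum_i\mathcal I_i\ge I$, so the groups may overlap. Thus [1, Remarks 1 and 2] are included.

## III. Stochastic PU-LMS Algorithm

In SPU-LMS the masks $D_k$ are uniform on $\{\mathcal I_1,\dots,\mathcal I_P\}$, and are independent of each other and of the signals. In particular, $E[D_k]=I/P$.

### A. Analysis: Deterministic Signals

*Theorem 2 ([1, Th. 4]):* Let $\nu_k=0$, and let $V_0$ and $\{X_k\}$ be deterministic. Suppose that $\|X_k\|^2\le B$ and $\sum_{j=k}^{k+h-1}X_jX_j^H\ge\sigma I$ for all $k$, where $\sigma>0$. If $0<\mu<2/B$, then both $E\|V_k\|^2$ and $\|E[V_k]\|^2$ shrink by at least a fixed factor in every $h$ iterations of SPU-LMS.

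*Proof:* For the first quantity, condition on $V_k$ and apply Lemma 1 with $C_i=X_{k+i-1}^H$ and $\kappa=1/P$. For the second, note that $E[V_{k+1}]=(I-\frac\mu PX_kX_k^H)E[V_k]$, and apply the lemma with $D_i=I$ and step size $\mu/P$. ■

### B. Analysis: Mixing Signals

The independence assumption is now dropped. The stability of (1) is governed by

$$\Phi(t,k)=(I-\mu F_t)\cdots(I-\mu F_{k+1}),\qquad\Phi(k,k)=I .$$

Call the algorithm *exponentially stable* if for every $p\ge1$ there are $\mu^*>0$, $M>0$, and $\alpha\in(0,1)$ such that

$$\big(E\|\Phi(t,k)\|^p\big)^{1/p}\le M(1-\mu\alpha)^{t-k}\quad\text{for all }0<\mu\le\mu^*,\ t\ge k\ge0. \tag{2}$$

Using the Frobenius norm, as in [1], changes only $M$. The signal model is as follows.

- **A1:** $X_k=\psi_k+\sum_{j\in\mathbb Z}A(k,j)\epsilon_{k-j}$, where $\psi_k$ and $A(k,j)$ are deterministic, $\bar\psi=\sup_k\|\psi_k\|$ is finite, and the numbers $a_j=\sup_k\|A(k,j)\|$ are summable.
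- **A2:** $\{\epsilon_j\}$ is $\phi$-mixing. That is, there is a function $\phi(l)\to0$ such that, for all $i$, all $\mathcal A\in\sigma(\epsilon_j:j\le i)$, and all $\mathcal B\in\sigma(\epsilon_j:j\ge i+l)$,
$$|\Pr(\mathcal A\cap\mathcal B)-\Pr(\mathcal A)\Pr(\mathcal B)|\le\phi(l)\Pr(\mathcal A). \tag{3}$$
- **A3:** There are $\beta,K>0$ and $M_0\ge1$ such that $E\exp(\beta\sum_{j\in J}\|\epsilon_j\|^2)\le M_0e^{K|J|}$ for every finite $J\subset\mathbb Z$.

*Theorem 3 ([1, Ths. 5 and 6]):* Assume A1–A3.

1) SPU-LMS is exponentially stable if and only if there are an integer $h\ge1$ and a constant $\delta>0$ such that
$$\sum_{j=k+1}^{k+h}E[X_jX_j^H]\ge\delta I\quad\text{for all }k\ge0. \tag{4}$$
2) If $E[X_jX_j^H]=R$ for all $j$, then S-LMS is exponentially stable if and only if $R$ is positive definite.

In both cases, when stability holds, one can take $M=2$, $\alpha$ independent of $p$, and $\mu^*$ proportional to $1/p$.

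*Proof:* See Appendix I for sufficiency and Appendix II for necessity.

*Remark 2:* The boundedness of $\psi_k$ is left implicit in [1, Th. 5], and it cannot be omitted. For $N=P=1$, the signal $X_k=k$ satisfies (4), yet $\Phi(k,k-1)=1-\mu k^2$ is unbounded. In part 2), boundedness follows from the other assumptions.

*Remark 3:* The moment hypothesis of [1, Th. 6] is $E\exp(\beta n\|\epsilon_k\|^2)\le M_0e^{Kn}$ for all $n$. It implies A3 by convexity of the exponential. Stationarity of $\{\epsilon_j\}$, also assumed there, is not needed.

## IV. Discussion and Examples

In [1], stability of S-LMS for mixing signals is reached through four results: mean convergence, a bound on its rate, stability of the averaged product, and the analysis of [3]. Appendix I uses none of these. The schedule enters only through the mean of $F_j$ over a window, so both algorithms are handled at once.

The proof is short because its probabilistic estimate can be crude. Lemma 4 loses a factor of two per block, which is far more than the contraction of a block when $\mu$ is small. However, it does so at an exponent $\theta$ that is large and independent of $\mu$. Jensen's inequality then reduces the loss to $2^{3\mu T/\theta}$ per block of length $T$, and the contraction absorbs this.

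### A. Examples

*Example 1:* Part 2) of Theorem 3 does not extend to all signals satisfying (4), as was first shown by other examples in [1]. Take $N=P=2$. Let $X_k=[1\ \ 2]^T$ when S-LMS updates the first coefficient and $X_k=[2\ \ 1]^T$ when it updates the second. Then A1–A3 hold, and so does (4) with $h=2$ and $\delta=1$. Hence SPU-LMS is stable. One cycle of S-LMS has trace $2(1-\mu)+4\mu^2$ and determinant $(1-\mu)^2$, so its characteristic polynomial equals $-3\mu^2$ at $1$. It therefore has an eigenvalue greater than one for every $\mu>0$.

*Example 2:* The order $1/p$ of $\mu^*$ cannot be improved in general. Let $N=P=1$, and let the $X_k$ be i.i.d. circular Gaussian with unit variance. Then $E|X_k|^{2p}=\Gamma(p+1)\ge(p/e)^p$. Each of the independent factors $1-\mu|X_k|^2$ has $L_p$ norm at least $\mu p/e-1$, so (2) fails when $\mu>2e/p$.

## V. Conclusion and Future Work

Under A1–A3, small step-size stability of SPU-LMS, and of S-LMS with a constant correlation matrix, has been reduced to a pathwise bound on one block and two sums over subsets.

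We have not revisited the steady-state analysis of [1]. Gaussian inputs are covered when they satisfy A1–A3, for instance when they are summable filterings of Gaussian white noise. We make no claim under the weaker hypothesis of [1, Results 1 and 5] that the correlations merely tend to zero. Our constants are not optimized, and a value of $\mu^*$ useful for filter design remains to be found.

## Appendix I
## Proof of Sufficiency in Theorem 3

For both algorithms, the masks have norm at most one and are independent of each other and of $\{\epsilon_j\}$. Also, for some $h\ge1$ and $c>0$,

$$\sum_{j=k+1}^{k+h}\operatorname{Re}E[F_j]\ge chI\quad\text{for all }k\ge0. \tag{5}$$

For SPU-LMS, $E[F_j]=E[X_jX_j^H]/P$, so (4) gives $c=\delta/(Ph)$. For S-LMS, any $P$ consecutive means sum to $R$, so we take $h=P$ and $c=\lambda_{\min}(R)/P$. Nothing else about the schedule is used.

Given an integer $r\ge0$, let $X_k'$ be obtained by keeping only the terms with $|j|\le r$ in the series in A1, and put $F_k'=D_kX_k'X_k'^H$. A single scalar process bounds both the signal and the truncation error.

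*Lemma 2:* Under A1 and A3, there are $\gamma,L>0$ with the following property. For every $\eta\in(0,1]$ there are an integer $r$ and random variables $Z_k$ such that

$$\|X_k\|^2\le Z_k,\qquad\|X_k'\|^2\le Z_k,\qquad\|F_k-F_k'\|\le\eta Z_k,$$

and, for every finite set $J$,

$$E\exp\Big(\gamma\sum_{k\in J}(Z_k-L)\Big)\le1. \tag{6}$$

*Proof:* Choose $r$ with $\sum_{|j|>r}a_j\le\eta/2$. Put $a_j'=a_j$ for $|j|\le r$ and $a_j'=2a_j/\eta$ otherwise, and define

$$\xi_k=\bar\psi+\sum_ja_j'\|\epsilon_{k-j}\|,\qquad Z_k=\xi_k^2 .$$

Then $\|X_k\|,\|X_k'\|\le\xi_k$ and $\|X_k-X_k'\|\le\eta\xi_k/2$. This gives the three pointwise bounds.

The number $a=\bar\psi+1+\sum_ja_j$ does not depend on $\eta$, and $\bar\psi+\sum_ja_j'\le a$. Choose probability weights $w_j\ge a_j'/a$. By Cauchy–Schwarz, $Z_k\le a^2(1+\sum_jw_j\|\epsilon_{k-j}\|^2)$. By convexity and A3,

$$E\exp\Big(\beta\sum_{k\in J}\big(Z_k/a^2-1\big)\Big)\le\sum_jw_jE\exp\Big(\beta\sum_{k\in J}\|\epsilon_{k-j}\|^2\Big)\le M_0e^{K|J|}.$$

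Take $\gamma=\beta/a^2$ and $L=a^2(1+(K+\log M_0)/\beta)$. Then (6) holds for nonempty $J$, and it is trivial for empty $J$. ■

By (6), $E[Z_k]\le L$, and every moment of $Z_k$ is bounded uniformly in $k$. Enlarging $L$ preserves (6), so assume $L\ge c$. Fix $\eta=c/(8L)$ and the corresponding $r$ and $Z_k$.

Cut the times after $k$ into consecutive blocks $b=1,2,\dots$ of length $T$, where $T$ is a multiple of $h$, and put $\tau=\mu T$. Let $G_b$, $G_b'$, and $s_b$ be the averages of $F_j$, $F_j'$, and $Z_j$ over block $b$. Let $\chi_b$ be the indicator of the event $\|G_b'-E[G_b']\|>c/8$. The *penalty* of block $b$ is

$$U_b=(s_b-L)^++L\chi_b .$$

*Lemma 3:* If $\tau\le c/(24L^2)$, then the product $Q_b$ of the factors $I-\mu F_j$ over block $b$ satisfies

$$\|Q_b\|\le\exp\big(\tau(3U_b-c/4)\big).$$

*Proof:* We always have $\|Q_b\|\le\prod_j(1+\mu Z_j)\le e^{\tau s_b}$. If $s_b>2L$ or $\chi_b=1$, then $s_b+c/4\le s_b+L\le3U_b$, and the claim follows.

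Otherwise $\|G_b\|\le s_b\le2L$, and comparing $G_b$ with $G_b'$ gives

$$\|G_b-E[G_b]\|\le2\eta L+c/8+\eta L=c/2 .$$

By (5), $\operatorname{Re}G_b\ge(c/2)I$. Hence $\|I-\tau G_b\|^2\le1-\tau c+4\tau^2L^2$, and so $\|I-\tau G_b\|\le1-\tau c/2+2\tau^2L^2$. Multiplying out $Q_b$ and using $\tau s_b\le1$, we get

$$\|Q_b-(I-\tau G_b)\|\le e^{\tau s_b}-1-\tau s_b\le4\tau^2L^2 .$$

Therefore $\|Q_b\|\le1-\tau c/2+6\tau^2L^2\le e^{-\tau c/4}$. ■

The next proof uses Ibragimov's inequality [12]. If two $\sigma$-fields satisfy (3) with constant $\phi$, and real square-integrable variables $Y$ and $Y'$ are measurable with respect to the first and second respectively, then

$$|\operatorname{cov}(Y,Y')|\le2\big(\phi\,E[Y^2]\,E[Y'^2]\big)^{1/2}.$$

*Lemma 4:* For every $\theta>0$ and all sufficiently large $T$,

$$E\exp\Big(\theta\sum_{b=1}^nU_b\Big)\le2^n\quad\text{for all }n\ge1,\ k\ge0 .$$

*Proof:* By Cauchy–Schwarz, it suffices to prove this for each of the two parts of $U_b$, with $2\theta$ in place of $\theta$. In each case we bound the exponential by a sum over the $2^n$ sets $J\subset\{1,\dots,n\}$ in which every term has mean at most one.

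For the first part, take $\gamma T\ge2\theta$. Then

$$\exp\Big(2\theta\sum_b(s_b-L)^+\Big)\le\prod_b\big(1+e^{\gamma T(s_b-L)}\big)=\sum_J\exp\Big(\gamma T\sum_{b\in J}(s_b-L)\Big).$$

Each term has mean at most one by (6), applied to the union of the blocks in $J$.

For the second part,

$$\exp\Big(2\theta L\sum_b\chi_b\Big)\le\prod_b\big(1+e^{2\theta L}\chi_b\big)=\sum_Je^{2\theta L|J|}\prod_{b\in J}\chi_b. \tag{7}$$

The sequence of pairs $(\epsilon_j,D_j)$ satisfies (3) for $l\ge1$, with the same $\phi$. To see this, apply (3) conditionally on all masks and then average. The conditional probabilities of $\mathcal A$ and $\mathcal B$ depend on disjoint sets of masks, and are therefore independent.

The matrix $F_j'$ depends only on the pairs within distance $r$ of $j$, and its second moment is bounded uniformly in $j$. Applying Ibragimov's inequality to the real and imaginary parts of its entries gives

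$$E\|G_b'-E[G_b']\|^2\le\frac CT\Big(1+r+\sum_{l=1}^T\phi(l)^{1/2}\Big),$$

with $C$ independent of $T$, $k$, and $b$. The right side tends to zero as $T\to\infty$. By Chebyshev's inequality, for all large $T$,

$$q:=\sup_{k,b}\Pr(\chi_b=1)+\phi(T-2r)\le e^{-4\theta L}.$$

Any set $J$ contains at least $|J|/2$ blocks of the same parity. Their indicators depend on time windows at least $T-2r$ apart. Removing these indicators one at a time by (3), latest first, gives $E\prod_{b\in J}\chi_b\le q^{|J|/2}$. So each term of (7) has mean at most one. ■

*Proof of Sufficiency:* Put $\theta=24/c$, and fix a multiple $T$ of $h$ for which Lemma 4 holds. Neither choice depends on $p$. Let

$$0<\mu\le\mu^*=\frac1{pT}\min\Big\{\frac c{24L^2},\frac8c\Big\}.$$

The case $t=k$ is trivial, so let $t>k$ and $n=\lceil(t-k)/T\rceil$. Apply Lemma 3 to the first $n-1$ blocks. The last block may be incomplete. Its product has norm at most $e^{\tau s_n}$, and $s_n\le3U_n-c/4+2L$. Since $e^{2L\tau}\le2$,

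$$\|\Phi(t,k)\|\le2e^{-c\tau n/4}\exp\Big(3\tau\sum_{b=1}^nU_b\Big).$$

Because $3p\tau\le\theta$, Jensen's inequality and Lemma 4 bound the $L_p$ norm of the last factor by $2^{3\tau n/\theta}\le e^{c\tau n/8}$. As $\tau n\ge\mu(t-k)$, we conclude that

$$\big(E\|\Phi(t,k)\|^p\big)^{1/p}\le2e^{-c\mu(t-k)/8}.$$

Finally, $c\mu\le1$, so $e^{-c\mu/8}\le1-c\mu/16$. This proves (2) with $M=2$ and $\alpha=\min\{c/16,1/2\}$. ■

## Appendix II
## Proof of Necessity in Theorem 3

Suppose that (2) holds with $p=1$, for either algorithm. Fix $0<\mu\le\min\{\mu^*,1\}$, choose $h\ge1$ with $M(1-\mu\alpha)^h\le1/2$, and put $t=k+h$. Telescoping gives

$$I-\Phi(t,k)=\mu\sum_{j=k+1}^t\Phi(t,j)D_jX_jX_j^H .$$

For a unit vector $v$, Cauchy–Schwarz now yields

$$\frac12\le E\|v-\Phi(t,k)v\|\le\mu\Big(\sum_{j=k+1}^tE\big[\|\Phi(t,j)\|^2\|X_j\|^2\big]\Big)^{1/2}\Big(\sum_{j=k+1}^tE|X_j^Hv|^2\Big)^{1/2}.$$

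Take $Z_j$ from Lemma 2 with $\eta=1$. Then $\|\Phi(t,j)\|^2\|X_j\|^2\le Z_j\prod_{i=j+1}^t(1+\mu Z_i)^2$. All moments of the $Z_i$ are uniformly bounded and $h$ is fixed. By Hölder's inequality, the first sum is therefore at most a constant $\Lambda$ independent of $k$. Hence

$$v^H\Big(\sum_{j=k+1}^{k+h}E[X_jX_j^H]\Big)v\ge\frac1{4\mu^2\Lambda},$$

which is (4). When $E[X_jX_j^H]=R$ for all $j$, this says that $R$ is positive definite. ■
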